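# Detecting Communities on Colourful Graphs Despite a Helpful Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

*A helper joins what should be joined*
*and cuts the ties that run between.*
*Unless we know what colours mean,*
*half of the signal may go unseen.*

We study sparse block models with equal clusters, a fixed number of edge colours, and every colour at least as likely within clusters as between them. The optimal error exponent is known to survive ignorance of the colour distributions under mild conditions, and it also survives a monotone adversary. We show that with two or more colours it does not survive both. In the worst case exactly half of the exponent remains, so the exact recovery threshold doubles. A polynomial-time algorithm attains the doubled threshold. For weighted graphs the worst-case loss is a factor 2 under a monotone likelihood ratio and a factor 4 under stochastic dominance alone. One estimator, which needs no tuning but uses exhaustive search, attains all these rates. Below the exact recovery threshold it also does so for real weights, with no smoothness assumption.

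## 1 Preliminary

Consider $n=Km$ nodes, divided by $\sigma_0$ into $K\ge2$ clusters of size $m$. All clusterings below are balanced in this way, and $d(\sigma,\tau)$ is the Hamming distance minimised over relabellings. Each pair of nodes independently receives a colour $A_{ij}\in\{0,\dots,L\}$, with law $P$ within clusters and $Q$ between them. Colour 0 means no edge. Put
$$H(P,Q)=\sum_l(\sqrt{P_l}-\sqrt{Q_l})^2 .$$
When $H\to0$, it is asymptotic to the Rényi divergence $-2\log\sum_l\sqrt{P_lQ_l}$.

The theme of [1] is that whatever can be done in the *oracle setting*, where $P,Q$ are known, can be done without knowing them. Its algorithm reads from the graph which colours are informative. We ask whether this remains possible after someone has edited the graph, but only in favour of the true clustering.

**The adversary.** Fix a known partial order $\preceq$ on the colours, with least element 0. A *modification* of $A$ is any $\widetilde A$ with $\widetilde A_{ij}\succeq A_{ij}$ within clusters and $\widetilde A_{ij}\preceq A_{ij}$ between them. The adversary sees $A$ and $\sigma_0$, and we observe a modification of its choice. Two orders are of most interest.

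- *Colourful graphs.* The only relations are $0\preceq l$. The adversary adds edges of any colour within clusters and deletes edges between them.
- *Weighted graphs.* Here $0\prec1\prec\dots\prec L$. The adversary raises weights within clusters and lowers them between clusters.

Throughout, "increasing" means nondecreasing. We write $Q\preceq P$, and call the pair *ordered*, if $\mathbb E_Qf\le\mathbb E_Pf$ for all increasing $f$. An ordered pair is *ratio-ordered* if $P_l/Q_l\in[0,\infty]$ is also increasing on $\{P_l+Q_l>0\}$. For colourful graphs both conditions say that $P_l\ge Q_l$ for all $l\ge1$.

**Rates.** All parameters may depend on $n$.

- An estimator *achieves exponent $s$* if, for every $\varepsilon>0$ and with probability tending to one, $d(\widehat\sigma(\widetilde A),\sigma_0)\le ne^{-(1-\varepsilon)s}$ for all modifications $\widetilde A$.
- The sequence $s$ is a *barrier* for a set of pairs if the following holds for every $\varepsilon>0$ and every estimator. Some pair in the set, some $\sigma_0$ and some randomised adversary force $d(\widehat\sigma,\sigma_0)\ge\lfloor ne^{-(1+\varepsilon)s}\rfloor$ with probability at least $1/2-o(1)$.

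**Earlier work.** Without an adversary the optimal exponent is $mH$ [2, 3], and under regularity conditions it is attained without knowing $P,Q$ [1, 4, 5]. The monotone adversary is that of Feige and Kilian [6]. In unweighted graphs with equal clusters, semidefinite programs withstand it without knowing the edge probabilities. They attain the exact recovery threshold [7] and, for $K=2$, the optimal exponent [8]. The adversary does shift the threshold for partial recovery at bounded degree [9].

The closest result is that of Perry and Wein [10]. They show that a robust algorithm for unweighted graphs cannot leave all parameters unknown, cluster sizes included, but that known sizes restore the optimal threshold. We find that known sizes no longer suffice once there are two edge colours, and we determine the worst-case loss exactly.

## 2 Robust Recovery Under the Oracle Setting

A *score* is an increasing function $t$ on the colours with $\sup|t|<1$. Write $w=\log\frac{1+t}{1-t}$ and define
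$$V(t)=2-\mathbb E_Pe^{-w}-\mathbb E_Qe^{w}=\mathbb E_P\frac{2t}{1+t}-\mathbb E_Q\frac{2t}{1-t},\qquad H_\uparrow=\sup_tV(t).$$
The inequality of arithmetic and geometric means gives $H_\uparrow\le H$. For a ratio-ordered pair,
$$t^*=\frac{\sqrt P-\sqrt Q}{\sqrt P+\sqrt Q}$$
is increasing, and we extend it increasingly to colours of probability zero. Then $V(\lambda t^*)\to H$ as $\lambda\uparrow1$. Hence **$H_\uparrow=H$ for ratio-ordered pairs**.

**Proposition 2.1.** *(Oracle setting)*

*(a) If $mH_\uparrow/(L+\log K)\to\infty$, an estimator that knows $P,Q$ achieves exponent $mH_\uparrow$.*

*(b) Suppose also that $K,L$ are fixed, that $p=\max_{l\ge1}(P_l\vee Q_l)\to0$, and that $\log(np)=o(mH_\uparrow)$. Then $mH_\uparrow$ is a barrier for the single pair $(P,Q)$.*

*Proof.* (a) Take a score with $V(t)\ge(1-1/n)H_\uparrow$, and maximise $\sum_{i<j:\,\tau(i)=\tau(j)}w(\widetilde A_{ij})$ over $\tau$. Apply (5.2) and Proposition 5.2 below with $\theta=V(t)$. They show that, on $A$, the objective of $\sigma_0$ exceeds that of every $\tau$ beyond the claimed distance. A modification only widens these gaps.

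(b) We first show that
$$H_\uparrow=\min\{H(\widetilde P,\widetilde Q):\widetilde P\succeq P,\ \widetilde Q\preceq Q\}.$$
The inequality $\le$ follows from the definition of $V$. For the converse, note that
$$H(\widetilde P,\widetilde Q)=\sup_{f>0}\big(2-\mathbb E_{\widetilde P}f^{-1}-\mathbb E_{\widetilde Q}f\big).$$
The expression is concave in $f$ and affine in the pair, so the minimax theorem lets us choose the pair after $f$. The function $f_*(l)=\min_{l'\succeq l}f(l')$ is increasing and at most $f$. Take $\widetilde Q=Q$, and form $\widetilde P$ by moving the mass at each $l$ to a minimising $l'$. The value is then at most $2-\mathbb E_Pf_*^{-1}-\mathbb E_Qf_*\le H_\uparrow$.

By Theorem 10.3, the adversary can turn $(P,Q)$ into a minimising pair, one entry at a time. For $l\ge1$ we have $\widetilde Q_l\le Lp$ and $\widetilde P_l\le2\widetilde Q_l+2H_\uparrow=O(p)$. Now apply Proposition 6.1(i) with both pairs equal to $(\widetilde P,\widetilde Q)$. □

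In particular, the adversary costs the oracle nothing on ratio-ordered pairs.

## 3 Robust Recovery in the General Setting

A loss appears as soon as there are two possibilities for $(P,Q)$. We take $L=2$ and list the probabilities of colours 1 and 2.

**Theorem 3.1.** *Let $K$ be fixed. In (a) and (d), let $a\to0$ and $na\to\infty$, with $b/a\in[0,1)$ fixed. In (b) and (c), let $z\to\infty$ with $z=O(\log n)$. Each barrier below is for the set $\{(P,Q),(P',Q')\}$.*

*(a) (Colourful) Let $\sqrt c=(\sqrt a+\sqrt b)/2$ and*
$$P=(a,c),\quad Q=(b,c),\qquad P'=(c,a),\quad Q'=(c,b).$$
*Both pairs are ratio-ordered with the same $H$, and $mH/2$ is a barrier.*

*(b) (Weighted) There are two ratio-ordered pairs with $mH=(1+o(1))z$ for which $z/2$ is a barrier.*

*(c) (Weighted) There are two ordered pairs with $mH_\uparrow\ge(1-o(1))z$ for which $z/4$ is a barrier.*

*(d) (Colourful, not ordered) Let $P=Q'=(a,b)$ and $Q=P'=(b,a)$. Both pairs have $mH_\uparrow\asymp na$, yet $\log^2(na)$ is a barrier.*

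In (a), one colour is informative, the other is noise, and we are not told which is which. Part (d) shows that if we drop the assumption that the pair is ordered, no constant fraction of the oracle exponent can be guaranteed.

*Proof.* We apply Proposition 6.1, for which we need the value of
$$s_0=\frac m2\sum_{l\ge1}\Big[(\sqrt{P_l}-\sqrt{Q'_l})^2+(\sqrt{P'_l}-\sqrt{Q_l})^2\Big].\tag{3.1}$$
In these sparse examples, colour 0 contributes a vanishing fraction of $H$.

In (a), $s_0=m(\sqrt a-\sqrt b)^2/2$, and condition (i) of the proposition holds by exchanging the colours.

For (b), put $b_1=z^5/m$ and $b_2=z^3/m$, and take
$$P_l,\,Q_l=b_l(1\pm z^{-2})\quad(l=1,2),\qquad P_1'=Q_1'=b_1,\qquad P_2',\,Q_2'=b_2(1\pm z^{-1}).$$
Both pairs are ratio-ordered with $mH\sim z$. We have $s_0\sim z/2$, and condition (ii) holds.

For (c), put $\alpha=4z^2/m$ and $\beta=4z^3/m$, and take
$$P=(2\alpha,\beta),\quad Q=(\alpha,\beta),\qquad P'=(\alpha,\beta+\alpha/2),\quad Q'=(2\alpha,\beta-\alpha/2).$$
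Both pairs are ordered. Scores proportional to $\mathbf 1_{l\ge1}$ and to $\mathbf 1_{l=2}$, respectively, give $H_\uparrow\ge(1-o(1))\alpha^2/(4\beta)=(1-o(1))z/m$. We have $s_0\sim z/4$, and condition (ii) holds.

In (d), a score supported on one colour gives $H_\uparrow\ge(\sqrt a-\sqrt b)^2$. Here $s_0=0$, and condition (i) holds. □

## 4 Rate Optimal Recovery

We now show that the factors 2 and 4 are the worst possible. The adversary can falsify estimates of $P$ and $Q$, so we form none. Instead we compare clusterings two at a time. For distributions $X,Y$ on the colours, let
$$g_t(X,Y)=\mathbb E_X\log(1+t)+\mathbb E_Y\log(1-t),\qquad G(X,Y)=\sup_{\text{scores }t}g_t(X,Y),$$
$$\Delta(X,Y)=G(X,Y)-G(Y,X).$$
Up to scaling, $G$ is the two-sample statistic for a likelihood ratio order [11]. The selection rule in Stage 2 follows Birgé's construction of estimators from tests [12].

**Stage 1. List candidates.** In the *exhaustive version*, list all clusterings. In the *fast version*, do the following for each score $t$ with values in $n^{-1}\mathbb Z\cap[-4/5,4/5]$.

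1. Maximise $\sum_{i\ne j}w(\widetilde A_{ij})Z_{ij}$ over positive semidefinite $Z$ with $Z_{ij}\ge0$, $Z_{ii}=1$ and all row sums $m$.
2. Round the entries of $Z$. If the result is the matrix $\mathbf 1_{\tau(i)=\tau(j)}$ of a clustering $\tau$, list $\tau$.

**Stage 2. Compare candidates.**

1. For distinct candidates $\tau,\tau'$, let $X$ be the empirical colour distribution of the node pairs joined by $\tau$ and split by $\tau'$. Let $Y$ be that of the node pairs split by $\tau$ and joined by $\tau'$. Say that $\tau$ *beats* $\tau'$ if $\Delta(X,Y)>0$.
2. The *radius* of $\tau$ is its largest distance to a candidate that it does not beat, itself included. Output a candidate of smallest radius.

For an ordered pair, set $\kappa=2$ if it is ratio-ordered and $\kappa=4$ otherwise. The algorithm does not use $\kappa$.

**Theorem 4.1.** *Let $(P,Q)$ be ordered, with $mH_\uparrow/(L+\log K)\to\infty$. The exhaustive version achieves exponent $mH_\uparrow/\kappa$. If $L=1$, it achieves exponent $mH$.*

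**Theorem 4.2.** *Let $K$, $L$ and $\delta>0$ be fixed. Let $(P,Q)$ be ordered, with $mH_\uparrow\ge(1+\delta)\kappa\log n$. The fast version runs in polynomial time. With probability tending to one, it outputs $\sigma_0$ for every modification.*

Neither theorem needs sparsity or $P_l\asymp Q_l$. Together with Theorem 3.1(a), they give the following.

**Corollary 4.1.** *Consider colourful graphs with fixed $K$ and $L\ge2$. Let $P_l=a_l\log n/n$ and $Q_l=b_l\log n/n$, with constants $a_l\ge b_l$ for $l\ge1$, and put $\gamma=\sum_l(\sqrt{a_l}-\sqrt{b_l})^2$. One polynomial-time algorithm recovers $\sigma_0$ exactly, against every adversary, whenever $\gamma>2K$. For each $\gamma\in(0,2K)$, there are two such models with that value of $\gamma$ for which no single estimator does so.*

If either the adversary or the ignorance of $P,Q$ is removed, the threshold is $\gamma=K$; see Proposition 2.1 and, for positive $b_l$, [1, 3, 4].

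We prove Theorem 4.1 in Section 5, the lower bounds in Section 6 and Theorem 4.2 in Section 7. Section 8 treats real weights.

## 5 Comparing two clusterings

The constants 2 and 4 come from a deterministic inequality. Let $D$ denote relative entropy.

**Proposition 5.1.** *Let $(P,Q)$ be ordered, let $X,Y$ be any distributions, and put $\rho=D(X\|P)+D(Y\|Q)$.*

1. *We have $G(Y,X)\le\rho$ and $\Delta(X,Y)\ge H_\uparrow/2-2\rho$.*
2. *If the pair is ratio-ordered, then $\Delta(X,Y)\ge H/2-\rho$.*
3. *If $L=1$ and $\rho<H$, then $\Delta(X,Y)>0$.*

For $\tau\neq\sigma_0$, let $X_\tau,Y_\tau$ be the distributions used to compare $\sigma_0$ with $\tau$, computed from the *unmodified* graph. Let $\rho_\tau$ be the corresponding value of $\rho$.

For use in Section 8, the next statement also allows the entries to lie in any space. They are then coloured by a map from a fixed finite family $\mathcal C$ of maps into $\{0,\dots,L\}$. Until that section, $\mathcal C$ contains only the identity.

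**Proposition 5.2.** *Fix $0<\varepsilon\le1/5$. Let $\theta>0$, $s=m\theta$ and $r_*=ne^{-(1-4\varepsilon)s}$. Suppose $s/\log K\to\infty$ and $L+\log|\mathcal C|=o(s(1\vee r_*))$. With probability tending to one, $\rho_\tau<\theta$ for all maps in $\mathcal C$ and all $\tau$ with $d(\tau,\sigma_0)>r_*$.*

### 5.1 Proofs

*Proof of Proposition 5.1.* For positive $f$, the variational formula for $D$ and the bound $\log x\le x-1$ give $\mathbb E_X\log f\ge1-\mathbb E_Pf^{-1}-D(X\|P)$. Hence, for positive $f_1,f_2$,
$$\mathbb E_X\log f_1+\mathbb E_Y\log f_2\ge2-\mathbb E_Pf_1^{-1}-\mathbb E_Qf_2^{-1}-\rho.\tag{5.1}$$
Taking $f_1=e^w$ and $f_2=e^{-w}$ gives, for any pair, ordered or not,
$$\mathbb E_Xw-\mathbb E_Yw\ge V(t)-\rho.\tag{5.2}$$

**Statement 1.** The choice $f_1=1+t$, $f_2=1-t$ gives $g_t(X,Y)\ge V(t)/2-\rho$. The choice $f_1=(1-t)^{-1}$, $f_2=(1+t)^{-1}$ gives $g_t(Y,X)\le\rho-(\mathbb E_Pt-\mathbb E_Qt)\le\rho$. Take suprema and subtract.

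**Statement 2.** Here we apply (5.1) only once. For scores $t,t'$,
$$g_t(X,Y)-g_{t'}(Y,X)\ge2-\rho-\sum_lP_l\frac{1-t'_l}{1+t_l}-\sum_lQ_l\frac{1+t_l'}{1-t_l}.$$
Put $t=\lambda t^*$ and let $\lambda\uparrow1$. Then
$$\frac{P_l}{1+t_l}\to\frac{P_l+\sqrt{P_lQ_l}}2,\qquad\frac{Q_l}{1-t_l}\to\frac{Q_l+\sqrt{P_lQ_l}}2 .$$
The terms $t_l'\sqrt{P_lQ_l}$ cancel, which leaves
$$G(X,Y)-g_{t'}(Y,X)\ge\frac H2-\rho+\frac12(\mathbb E_Pt'-\mathbb E_Qt')\ge\frac H2-\rho .$$
This holds for every $t'$.

**Statement 3.** By (5.2), some increasing $w$ has $\mathbb E_Xw>\mathbb E_Yw$, so $X_1>Y_1$. Therefore $g_t(Y,X)\le\mathbb E_Yt-\mathbb E_Xt\le0$ for all scores. On the other hand, $g_t(X,Y)>0$ when $t$ is a small positive multiple of $\mathbf 1_{l=1}$. □

*Proof of Proposition 5.2.* Fix a map in $\mathcal C$ and a clustering $\tau$ at distance $r>r_*$. The distributions $X_\tau,Y_\tau$ come from independent samples of a common size $N$. By Theorem 10.1 and Markov's inequality,
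$$\mathbb P(\rho_\tau\ge\theta)\le\varepsilon^{-2L}e^{-(1-\varepsilon)N\theta}.$$
There are at most $(enK/r)^r$ clusterings at distance $r$. As in [2], we treat small and large $r$ separately, using Lemma 9.1.

- If $r\le\varepsilon m$, then $N\ge(1-\varepsilon)mr$ and $n/r\le e^{(1-4\varepsilon)s}$.
- If $r>\varepsilon m$, then $N\ge mr/2$ and $n/r\le K/\varepsilon$.

In both cases, the union bound at distance $r$ is at most
$$|\mathcal C|\,\varepsilon^{-2L}\big(eK^2\varepsilon^{-1}e^{-2\varepsilon s}\big)^r\le e^{-\varepsilon sr}$$
for large $n$. The sum over $r\ge1$ tends to zero. □

*Proof of Theorem 4.1.* Take $\theta=H_\uparrow/\kappa$, or $\theta=H$ if $L=1$. By the two propositions, with probability tending to one, $\Delta(X_\tau,Y_\tau)>0$ whenever $d(\tau,\sigma_0)>r_*$.

A modification moves $X_\tau$ up and $Y_\tau$ down in the order $\preceq$. This increases every $g_t(X_\tau,Y_\tau)$ and decreases every $g_t(Y_\tau,X_\tau)$. So under any modification, $\sigma_0$ beats all these $\tau$, and its radius is at most $r_*$. Since $\Delta$ is antisymmetric, none of these $\tau$ beats $\sigma_0$. Each therefore has radius greater than $r_*$ and is not the output. □

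## 6 Hiding the informative colour

**Proposition 6.1.** *Let $K,L$ be fixed. Suppose $P,Q,P',Q'$ give probability at most $p$ to each nonzero colour, where $p\to0$ and $np\to\infty$. Let $s\to\infty$ satisfy $s_0\le(1+o(1))s$ and $\log(np)=o(s)$, with $s_0$ as in (3.1). Assume one of the following.*

*(i) A permutation of the nonzero colours takes $(P,Q')$ to $(P',Q)$.*

*(ii) $P_l/Q_l'\to1$ and $P_l'/Q_l\to1$ for all $l\ge1$.*

*Then $s$ is a barrier for $\{(P,Q),(P',Q')\}$.*

### 6.1 Proof

The adversary will find nodes whose edges fit one cluster under $(P,Q)$ and another under $(P',Q')$. It will then erase all evidence of which pair is in force. Fix $\varepsilon>0$. We may assume $ne^{-(1+\varepsilon)s}\ge1$, since otherwise there is nothing to prove.

**A common host graph.** Put $\bar p=p\min(s,p^{-1/2})$. Then $\bar p\to0$, $p/\bar p\to0$ and $\log(n\bar p)=o(s)$. Let $B$ have independent entries, each taking every nonzero colour with probability $\bar p$.

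We generate $A$ by retaining each edge of $B$ of colour $l$ with probability $P_l/\bar p$ within clusters and $Q_l/\bar p$ between them. We do the same for the primed pair. The adversary can sample $B$ from its conditional law given $A$ and $\sigma_0$, so we may assume it knows $B$. The law of $B$ depends on neither the pair nor $\sigma_0$.

**The clustering.** Let $u=\lfloor1/(s\bar p)\rfloor$. Then $u=ne^{-o(s)}$ and $u=o(m)$. Fix the clusters $C_3,\dots,C_K$. Divide the other nodes into fixed sets $F_1,F_2$ of size $k=m-u$ and a set $U$ of size $2u$. Split $U$ uniformly at random into halves $U_1,U_2$, and set $C_1=F_1\cup U_1$ and $C_2=F_2\cup U_2$.

Call $i\in U$ *eligible* if both of the following hold in $B$.

- It has no edge inside $U$.
- For each $l\ge1$, its numbers of edges of colour $l$ to $F_1$ and to $F_2$ are both within $(k\bar p)^{2/3}$ of $k\bar p$.

Each node of $U$ is eligible with probability $1-o(1)$.

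The *row* of $i\in U$ is $(A_{ij})_{j\in F_1\cup F_2}$. Given $B$ and the split, the rows are independent. We name their laws as follows.

| | $i\in U_1$ | $i\in U_2$ |
|---|---|---|
| under $(P,Q)$ | $\mu_{i,+}$ | $\mu_{i,-}$ |
| under $(P',Q')$ | $\mu'_{i,-}$ | $\mu'_{i,+}$ |

**Claim.** *Let $\pi=e^{-(1+\varepsilon/2)s}$. For large $n$ and every eligible $i$, there are probability measures $\nu_{i,\pm}$ with $\mu_{i,\pm}\wedge\mu'_{i,\pm}\ge\pi\nu_{i,\pm}$.*

Consider the sign $+$; the other sign is its mirror image. The two laws are products of Bernoulli laws over edges of $B$. Their parameters are $(P_l/\bar p,\,Q_l'/\bar p)$ towards $F_1$ and $(Q_l/\bar p,\,P_l'/\bar p)$ towards $F_2$. Each of these $2L$ types occurs $(1+o(1))k\bar p$ times.

In the notation of Lemma 9.2, this gives $\frac12\sum_jh_j=(1+o(1))s_0$. Replacing each multiplicity by $k\bar p$ changes $\sum_j\delta_j$ by $o(s)$. Under (i) the resulting sum vanishes by antisymmetry, and under (ii) it is $o(s)$. So $\mu_{i,+}\wedge\mu_{i,+}'$ has mass at least $e^{-(1+o(1))s}$. Normalising it proves the claim.

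**The modification.** Suppose an eligible node has row $y$, row law $\mu$, and measure $\nu$ of the same sign. The adversary marks it with probability $\pi\nu(y)/\mu(y)$. Given $B$ and the split, eligible nodes are thus marked independently with probability exactly $\pi$. Given also the marks, the marked rows are independent with laws $\nu$.

Let $r=\lfloor u\pi/2\rfloor$. Then $r\to\infty$, and $r\ge ne^{-(1+\varepsilon)s}$ for large $n$. With probability $1-o(1)$, each half of $U$ has at least $3u/4$ eligible nodes and at least $r$ marked ones.

Whenever each half has at least $r$ marked nodes, the adversary chooses sets $S_1\subset U_1$ and $S_2\subset U_2$ of $r$ marked nodes uniformly at random. It leaves their rows unchanged. On every other pair of nodes it outputs $B_{ij}$ within clusters and 0 between them. This only adds edges within clusters and deletes edges between them, so it is a modification for any of our orders.

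**The two outputs have the same law.** Condition on $B$. The probability of an outcome $(U_1,U_2,S_1,S_2)$ depends only on the numbers of eligible nodes in $U_1$ and $U_2$, and it is the same for both pairs. Exchanging $S_1$ and $S_2$ between the halves preserves these numbers.

Compare an outcome under $(P,Q)$ with the exchanged outcome under $(P',Q')$. By the table, each chosen row has the same law in both. The remaining entries at chosen nodes are 0 in both, because these nodes have no edge of $B$ inside $U$. All other entries coincide.

We can therefore couple the two experiments so that, with probability $1-o(1)$, they produce the same $\widetilde A$ while their true clusterings are at distance $2r$. Any estimate is at distance at least $r$ from one of the two. So in one experiment it makes at least $r$ errors with probability at least $1/2-o(1)$. Averaging over the split gives a fixed $\sigma_0$ with this property. □

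## 7 Choosing the candidate clusterings

The program in Stage 1 is a weighted form of the one in [7], and the argument for its robustness is from [6]. We show that one score on the grid makes it succeed.

**Proposition 7.1.** *Let $K,L$ be fixed and let $mH_\uparrow\ge2\log n$. With probability tending to one, the fast version lists $\sigma_0$ for every modification.*

*Proof.* **A good score.** Take $t^\circ$ with $V(t^\circ)\ge0.9H_\uparrow$. The function $2x/(1+x)$ has second derivative at most $-1/2$ on $(-1,1)$. Hence
$$H_\uparrow\ge V(\tfrac34t^\circ)\ge\tfrac34V(t^\circ)+\tfrac3{64}(\mathbb E_P+\mathbb E_Q)(t^\circ)^2 .$$
Round $\frac34t^\circ$ down to the grid to obtain $t$. This changes $V$ by $O(1/n)$, so $V(t)\ge\frac23H_\uparrow$ for large $n$. Put $s=mV(t)\ge\frac43\log n$.

The function $w$ is bounded, and the display gives $m(\mathbb E_P+\mathbb E_Q)w^2=O(s)$. Let $\mu=m(\mathbb E_Pw-\mathbb E_Qw)$. Since $0\le e^{\pm w}-1\mp w=O(w^2)$, we have $s\le\mu=O(s)$.

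**Three events.** Let $W_{ij}=w(A_{ij})$ and $W_{ii}=\mathbb E_Pw$, and put $\Xi=W-\mathbb EW$. For $k\ne\sigma_0(i)$, define
$$d_{ik}=\sum_{j\in C_{\sigma_0(i)}}W_{ij}-\sum_{j\in C_k}W_{ij}.$$
This has mean $\mu$ and variance $O(s)$. The following hold with probability tending to one.

1. $\|\Xi\|=o(s)$, by Theorem 10.2.
2. The set $T=\{i:\min_kd_{ik}<\mu-s^{3/4}\}$ has size $o(n)$, by the inequalities of Chebyshev and Markov.
3. Every $d_{ik}$ is at least $s/10$. Indeed $\mathbb Ee^{-d_{ik}}\le(\mathbb E_Pe^{-w}\,\mathbb E_Qe^w)^m\le e^{-s}$, so each fails with probability at most $n^{-1.2}$.

**The objective.** Let $Z^*$ be the matrix of $\sigma_0$. Then $\Pi=Z^*/m$ is an orthogonal projection; let $\Pi^\perp$ be its complement. For a feasible $Z$, whose entries necessarily lie in $[0,1]$, put
$$M=Z-Z^*,\quad x_{ik}=\frac1m\sum_{j\in C_k}Z_{ij},\quad\eta_i=\sum_{k\ne\sigma_0(i)}x_{ik},\quad\eta=\sum_i\eta_i,\quad \eta_T=\sum_{i\in T}\eta_i .$$
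Then $\sum_{ij}|M_{ij}|=2m\eta$ and $\langle\mathbb EW,M\rangle=-\mu\eta$. We decompose
$$M=M\Pi+\Pi M-\Pi M\Pi+\Pi^\perp Z\Pi^\perp.\tag{7.1}$$
Here $(M\Pi)_{ij}=x_{i\sigma_0(j)}-Z^*_{ij}$, and the last term is positive semidefinite with trace $\eta$. The entries of $\Pi\Xi\Pi$ are at most $\|\Xi\|/m$ in absolute value. Therefore
$$\langle W,M\rangle\le-\mu\eta+2\sum_i\sum_{k\ne\sigma_0(i)}x_{ik}(\mu-d_{ik})+3\|\Xi\|\eta .$$
On the three events, this gives
$$\langle W,M\rangle\le-\mu\eta+2(\mu-s/10)\eta_T+o(s)\eta.\tag{7.2}$$

**Bound for $\eta_T$.** Sum $Z_{ij}(1-\mathbf 1_T(i))(1-\mathbf 1_T(j))\ge0$ over ordered pairs of nodes in different clusters. With $v_a=\mathbf 1_{T\cap C_a}$, we obtain
$$2m\eta_T\le m\eta+\sum_{a\ne b}v_a^\top Mv_b .$$
Evaluate $v_a^\top Mv_b$ by (7.1). The first, second and fourth terms each contribute at most $|T|\eta$. The third contributes at most 0, because $\Pi M\Pi$ is nonnegative between clusters. Hence $\eta_T\le(1/2+o(1))\eta$, and (7.2) gives
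$$\langle W,M\rangle\le-s\eta/20\qquad\text{for all feasible }Z.$$

The entries of $M$ are nonpositive within clusters and nonnegative between them, so a modification can only decrease the left side. Thus $Z^*$ is the unique optimum. Moreover, any feasible $Z$ within $1/n$ of the optimal value rounds to $Z^*$. □

*Proof of Theorem 4.2.* Run the proof of Theorem 4.1 with $\theta=(1-\varepsilon)H_\uparrow/\kappa$, where $\varepsilon$ is small enough that $r_*<1$. Then $\sigma_0$ beats every other clustering, with $\Delta\ge\varepsilon H_\uparrow/2\gg1/n$. It is listed by Proposition 7.1, so it is the output.

The algorithm solves $O(n^{L+1})$ semidefinite programs. Each value of $G$ is a concave maximisation in $L+1$ variables. Accuracy $O(1/n)$ suffices throughout, so the running time is polynomial. □

## 8 Continuous Distributions

Now let $P,Q$ be distributions on $\mathbb R$ with its usual order. Atoms are allowed, so the graph may be sparse. An ordered pair is ratio-ordered if $dP/d(P+Q)$ has an increasing version. The other definitions carry over, with integrals in place of sums.

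The method of [1] bins the weights and assumes smooth densities. Our exhaustive estimator depends only on the ranks of the weights, and it needs neither bins nor smoothness.

**Theorem 8.1.** *Let $(P,Q)$ be any ordered pair on $\mathbb R$, and put $s=mH_\uparrow/\kappa$. If $s/\log K\to\infty$ and $s\le\log n$, the exhaustive version achieves exponent $s$.*

The examples of Theorem 3.1(b) and (c) belong to this setting, so $\kappa$ cannot be lowered.

*Proof.* Fix $0<\varepsilon\le1/10$, and let $q=O(\varepsilon^{-1}\log n)$ be as in Lemma 9.3. Merging weights into intervals keeps a pair ordered, or ratio-ordered.

Approximate a nearly optimal score uniformly by a step function, and apply Lemma 9.3 to $V$. Since $nH_\uparrow\to\infty$, this gives a fixed partition $\mathcal P$ into at most $q$ intervals that retains a fraction $1-3\varepsilon$ of $H_\uparrow$. Every refinement of $\mathcal P$ into intervals retains at least as much.

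Let $F$ be the distribution function of $(P+Q)/2$, and put $\psi(x)=\lceil n^5F(x)\rceil$. For each $x$, the set $\{y>x:\psi(y)=\psi(x)\}$ has probability at most $2n^{-5}$ under $P$ or $Q$. So with probability tending to one, $\psi$ separates all distinct weights in $A$.

Let $\mathcal C$ consist of the refinements of $\mathcal P$ by at most $q$ cuts of the form $\{\psi\le j\}$. Each has at most $2q$ cells, and $\log|\mathcal C|=O(\log^2n)$. We apply Proposition 5.2 with $\theta=(1-8\varepsilon)H_\uparrow/\kappa$. Its hypothesis holds because $r_*\ge n^{4\varepsilon}$.

Take $\tau$ with $d(\tau,\sigma_0)>r_*$, and write $X,Y$ for $X_\tau,Y_\tau$. Apply Lemma 9.3 to $g_t(Y,X)$ on the observed weights. It yields a partition $c\in\mathcal C$ whose binned statistic $G_c$ satisfies
$$G(Y,X)\le(1+3\varepsilon)G_c(Y,X)+O(1/n).$$
We also have $G(X,Y)\ge G_c(X,Y)$. Proposition 5.1 for the binned model gives $G_c(Y,X)\le\theta$ and $\Delta_c(X,Y)\ge5\varepsilon H_\uparrow/\kappa$. Therefore
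$$\Delta(X,Y)\ge2\varepsilon H_\uparrow/\kappa-O(1/n)>0 .$$
We finish as in the proof of Theorem 4.1, since $\varepsilon$ is arbitrary. □

Two questions remain open here: the exact recovery threshold for arbitrary real weights, and whether our rates below the threshold can be attained in polynomial time.

## 9 Technical Lemmas

**Lemma 9.1.** *Let $d(\sigma_0,\tau)=r$. The number $N$ of node pairs joined by $\sigma_0$ and split by $\tau$ equals the number split by $\sigma_0$ and joined by $\tau$. Moreover $N\ge\max\{mr/2,\ r(m-r)\}$.*

*Proof.* The two clusterings join equally many pairs, which gives the first statement. Let $n_{ab}$ count the nodes with labels $a$ and $b$ under the two clusterings. Then $2N=mn-\sum n_{ab}^2$. The matrix $(n_{ab}/m)$ is doubly stochastic, hence an average of permutation matrices. So $\sum n_{ab}^2/m\le n-r$, and $N\ge mr/2$.

Under an optimal labelling, let cluster $a$ contain $r_a$ mislabelled nodes. Then $N\ge\sum_ar_a(m-r_a)\ge r(m-r)$. □

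**Lemma 9.2.** *Let $\mu=\bigotimes_j\mathrm{Ber}(x_j)$ and $\mu'=\bigotimes_j\mathrm{Ber}(x_j')$, with all parameters tending uniformly to zero. Put $h_j=(\sqrt{x_j}-\sqrt{x_j'})^2$. The mass of $\mu\wedge\mu'$ is at least*
$$\exp\Big(-\frac{1+o(1)}2\sum_jh_j-\frac12\Big|\sum_j\delta_j\Big|-O\Big(\sqrt{\textstyle\sum_jh_j}\Big)\Big).$$
*Here $\delta_j=\delta(x_j,x_j')$ for an antisymmetric function $\delta$. We have $\delta_j=O(h_j)$, and $\delta_j=o(h_j)$ if $x_j/x_j'\to1$.*

*Proof.* Let $\Lambda=\log(\mu/\mu')$, and let $\bar{\mathbb E}$ denote expectation under the product law proportional to $\sqrt{\mu\mu'}$. By Jensen's inequality,
$$\sum\mu\wedge\mu'=\Big(\sum\sqrt{\mu\mu'}\Big)\bar{\mathbb E}e^{-|\Lambda|/2}\ge\exp\Big(-\frac{1+o(1)}2\sum_jh_j-\frac12\bar{\mathbb E}|\Lambda|\Big).$$
Under this law, $\Lambda$ is a sum of independent terms. Let $\delta_j$ be their means, which are antisymmetric in $(x_j,x_j')$. For $y,y'\ge0$,
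$$\sqrt{yy'}\log^2\frac y{y'}\le4(\sqrt y-\sqrt{y'})^2,\qquad\Big|\sqrt{yy'}\log\frac y{y'}-(y-y')\Big|\le(\sqrt y-\sqrt{y'})^2 .$$
With $y/y'=e^{2v}$, these read $v^2\le2(\cosh v-1)$ and $|\sinh v-v|\le\cosh v-1$. The ratio of the two sides of the last inequality tends to zero as $v\to0$.

Sum over the two outcomes of coordinate $j$. The terms $y-y'$ cancel, which gives the bounds on $\delta_j$. The first inequality gives variance $O(h_j)$. Finally, $\bar{\mathbb E}|\Lambda|$ is at most the absolute mean of $\Lambda$ plus its standard deviation. □

**Lemma 9.3.** *Let $f(x)$ be $\log(1+x)$ or $2x/(1+x)$. For distributions $X,Y$ on a finite totally ordered set, put $\Phi(t)=\mathbb E_Xf(t)+\mathbb E_Yf(-t)$. For $0<\varepsilon<1$, some score with at most $q=O(\varepsilon^{-1}\log n)$ values satisfies $\Phi(t)\ge(1-\varepsilon)^2\sup\Phi-O(1/n)$.*

*Proof.* Let $t$ maximise $\Phi$ over scores with $|t|\le1-\varepsilon$. Since $\Phi$ is concave and $\Phi(0)=0$, we have $\Phi(t)\ge(1-\varepsilon)\sup\Phi$.

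A level set of $t$ with value $x$ contributes $\phi(x)$ to $\Phi$, where $\phi$ is concave and $\phi(0)=0$. Moving $x$ slightly towards zero keeps $t$ admissible, so it cannot increase $\phi$. By concavity, $\phi(x)\ge0$ and $\phi(\lambda x)\ge(1-\varepsilon)\phi(x)$ for $1-\varepsilon\le\lambda\le1$.

Replace the values with $|x|<1/n$ by zero, at a total cost of $O(1/n)$. Round the others towards zero to numbers of the form $\pm(1-\varepsilon)^j$. The result is still increasing and has the required properties. □

## 10 Reference Results

**Theorem 10.1** ([13], Theorem I.3). *If $X$ is the empirical distribution of $N$ independent draws from $P$ on $L+1$ points, then $\mathbb Ee^{(1-\varepsilon)ND(X\|P)}\le\varepsilon^{-L}$ for $0<\varepsilon\le1$.*

**Theorem 10.2** ([14], Corollary 3.12 and Remark 3.13). *Let $\Xi$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and bounded in absolute value by $b$. Suppose the variances in each row sum to at most $v$. Then $\mathbb P(\|\Xi\|\ge C\sqrt v+x)\le ne^{-x^2/(Cb^2)}$ for all $x\ge0$, where $C$ is universal.*

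**Theorem 10.3** ([15]). *On a finite partially ordered set, $Q\preceq P$ holds if and only if there are random variables $y\sim Q$ and $x\sim P$ with $y\preceq x$ almost surely.*
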